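# A Short Proof of the Convergence of Q̂-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heger's $\hat Q$-learning is a reinforcement learning algorithm for the worst-case total discounted cost. Its convergence theorem concerns finite Markov decision processes with a countable, bounded set of nonnegative costs, and initial Q-values between zero and the optimal ones. It covers agents that try every state-action pair infinitely often and, with weaker conclusions, nearly greedy and greedy agents that visit every state infinitely often. This paper derives all three cases from one closed chain of four inequalities. The proof presupposes no Bellman equation and uses no fixed-point theorem, contraction estimate or stochastic approximation. Heger's dynamic programming theorems follow as corollaries. The convergence proof also holds without discounting, provided the optimal worst-case cost is finite in every state.

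## 1 INTRODUCTION

An agent that must guard against bad luck may judge a policy by the largest total cost it can produce. Heger (1994a) introduced $\hat Q$-learning for this *minimax criterion*. The usual analysis of such an algorithm first characterizes the optimal values as the fixed point of an operator, and then shows that learning approaches this fixed point. We show that the fixed point can be left out. The learned values never exceed the optimal ones, and in the limit they bound the cost of an actual policy. They must therefore be optimal.

We work in a *Markov decision process* (MDP) with a finite set $S$ of states, a finite set $A$ of actions and a countable, bounded set $C\subset[0,\infty)$ of immediate costs. Each state $i$ has a nonempty set $A(i)\subseteq A$ of admissible actions. A *pair* $(i,a)$ always has $a\in A(i)$, and minima over actions range over admissible ones.

An *episode* $(i,a,j,r)$ consists of a starting state, an action, a successor state and a cost. Given the pair $(i,a)$ and everything before it, the *outcome* $(j,r)$ has probability $p(j,r\mid i,a)$. If this probability is positive, we call the outcome and the episode *possible* and write
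$$(i,a)\to(j,r).$$

A *policy* assigns a probability distribution on the admissible actions to each history of past states and actions together with the current state. (Nothing below changes if histories also record costs.) A *stationary* policy $\pi$ always takes the action $\pi(i)$ in state $i$. Inequalities between functions are meant pointwise.

## 2 THE MINIMAX CRITERION

### 2.1 VALUE FUNCTIONS

Fix $\gamma\in[0,1]$. Following a policy $\pi$ from $I_0=i$ produces states $I_0,I_1,\dots$ and costs $C_0,C_1,\dots$. The *return* is $R=\sum_{\tau\ge0}\gamma^\tau C_\tau$. Let $V^\pi(i)$ be the least $v\in[0,\infty]$ such that $R\le v$ with probability one, and define
$$V^*(i):=\inf_\pi V^\pi(i),\qquad Q^*(i,a):=\sup_{(i,a)\to(j,r)}\,[\,r+\gamma V^*(j)\,].$$
The infimum is over all policies. These are Heger's $V^*_\gamma$ and $\hat Q^*_\gamma$; his formula for the latter takes the supremum first over $r$ and then over $j$.

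**We assume throughout that $V^*$ is finite.** This is automatic in Heger's case $\gamma<1$. It implies that $Q^*$ is finite too.

### 2.2 THE FIRST EPISODE

We need only one fact about these functions.

**Lemma 1** *If a policy $\pi$, started in $i$, takes $a$ as its first action with positive probability, then $Q^*(i,a)\le V^\pi(i)$. Consequently,*
$$\min_a Q^*(i,a)\le V^*(i).\tag{1}$$

*Proof.* Let $(i,a)\to(j,r)$. The first episode is $(i,a,j,r)$ with positive probability, so the bound $R\le V^\pi(i)$ remains almost sure when we condition on that event. Under this conditioning $R=r+\gamma R'$, where $R'$ is the return from $j$ of the policy $\pi'$ that continues $\pi$ after this episode. Hence
$$V^\pi(i)\ge r+\gamma V^{\pi'}(j)\ge r+\gamma V^*(j).$$
Take the supremum over $(j,r)$. Since every policy has some first action of positive probability, (1) follows. ∎

## 3 Q̂-LEARNING

### 3.1 NOTATION AND ALGORITHM

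The agent keeps a table $Q_t$ indexed by pairs, with
$$0\le Q_0\le Q^*.$$
Put $V_t(i):=\min_aQ_t(i,a)$. After episode $(i_t,a_t,j_t,r_t)$ the agent sets
$$Q_{t+1}(i_t,a_t):=\max\,[\,Q_t(i_t,a_t),\ r_t+\gamma V_t(j_t)\,]\tag{2}$$
and keeps the other entries. Starting states and actions may depend on the past in any way. In particular, $i_{t+1}$ need not equal $j_t$.

The entries never decrease, so the limits
$$\hat Q:=\lim_tQ_t,\qquad \hat V(i):=\lim_tV_t(i)=\min_a\hat Q(i,a)$$
exist in $[0,\infty]$. For $\gamma<1$ they are at most $K:=\sup C/(1-\gamma)$ on every run, because $Q_0\le Q^*\le K$ and $r+\gamma K\le K$ for all $r\in C$.

An action $a$ is *$\epsilon$-greedy* for a table $Q$ in state $i$ if $Q(i,a)\le\min_bQ(i,b)+\epsilon$, and *greedy* if this holds with $\epsilon=0$. A stationary policy is greedy for $Q$ if all its actions are. A pair is *recurrent* if it equals $(i_t,a_t)$ for infinitely many $t$. A policy is *optimal* if $V^\pi=V^*$.

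### 3.2 CONDITIONS FOR CONVERGENCE

For $\gamma<1$, the following is the result stated in section 5.2 of (Heger, 1994a).

**Theorem 1** *Let $V^*$ be finite and $0\le Q_0\le Q^*$. With probability one, $\hat Q\le Q^*$ and the following implications hold.*

*(a) If every pair is recurrent, then $\hat Q=Q^*$.*

*(b) Suppose that, for a fixed $\epsilon>0$, the agent draws $a_t$ uniformly from the actions that are $\epsilon$-greedy for $Q_t$ in $i_t$. If every state is a starting state infinitely often, then $\hat Q$ and $Q^*$ have the same greedy actions in each state and agree at these actions.*

*(c) Suppose that $a_t$ is always greedy for $Q_t$ in $i_t$, with ties broken arbitrarily. If every state is a starting state infinitely often, then $\min_a\hat Q(i,a)=\min_aQ^*(i,a)=V^*(i)$ for all $i$.*

*In cases (a) and (b), every stationary policy that is greedy for $\hat Q$ is optimal.*

### 3.3 THE CHAIN OF INEQUALITIES

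Call a sequence of possible episodes *fair* if every recurrent pair occurs infinitely often with each of its possible outcomes. The main argument concerns one fixed sequence, so $\hat Q$ and $\hat V$ are not random here.

**Lemma 2** *Apply (2) along a fair sequence. Then $\hat Q\le Q^*$. If, moreover, $\pi$ is a stationary policy that is greedy for $\hat Q$ and all pairs $(i,\pi(i))$ are recurrent, then*
$$V^*\ \le\ V^\pi\ \le\ \hat V\ \le\ \min_aQ^*(\cdot,a)\ \le\ V^*,\tag{3}$$
*so these functions coincide, and $\hat Q=Q^*$ at every recurrent pair.*

*Proof.* If $Q_t\le Q^*$, then $V_t\le V^*$ by (1), and so $r_t+\gamma V_t(j_t)\le Q^*(i_t,a_t)$. Thus $Q_{t+1}\le Q^*$, and induction gives $\hat Q\le Q^*$.

If $(i,a)$ is recurrent and $(i,a)\to(j,r)$, then fairness and (2) give $Q_{t+1}(i,a)\ge r+\gamma V_t(j)$ for infinitely many $t$. In the limit,
$$\hat Q(i,a)\ge r+\gamma\hat V(j).\tag{4}$$

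For $a=\pi(i)$ the left side is $\hat V(i)$. Hence, almost surely, a trajectory of $\pi$ satisfies $C_\tau\le\hat V(I_\tau)-\gamma\hat V(I_{\tau+1})$ for all $\tau$, and therefore
$$\sum_{\tau<n}\gamma^\tau C_\tau\ \le\ \hat V(I_0)-\gamma^n\hat V(I_n)\ \le\ \hat V(I_0)\qquad\text{for all }n.$$
This proves $V^\pi\le\hat V$. The other three inequalities in (3) come from the definition of $V^*$, from $\hat Q\le Q^*$ and from (1).

Finally, substitute $\hat V=V^*$ in (4) and take the supremum over $(j,r)$. This gives $\hat Q(i,a)\ge Q^*(i,a)$ at every recurrent pair. ∎

### 3.4 PROOF OF THE THEOREM

It remains to check that runs are fair and to find the policy $\pi$. We use a standard special case of Lévy's conditional Borel–Cantelli lemma, whose proof we include.

**Lemma 3** *Let $(\mathcal F_t)$ be a filtration, $B_t\in\mathcal F_t$, $D_t\in\mathcal F_{t+1}$ and $\delta>0$. Suppose that $P(D_t\mid\mathcal F_t)\ge\delta$ on $B_t$. Then, almost surely, if infinitely many $B_t$ occur, so do infinitely many $D_t$.*

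*Proof.* Fix $n$. For $t\ge n$ let $N_t\in\mathcal F_t$ be the event that no $D_s$ with $n\le s<t$ occurs. The events $N_t\cap D_t$ are disjoint, so
$$\delta\sum_{t\ge n}P(N_t\cap B_t)\le\sum_{t\ge n}P(N_t\cap D_t)\le1.$$
Thus, almost surely, only finitely many of the events $N_t\cap B_t$ occur. If no $D_t$ with $t\ge n$ occurs, this means that only finitely many $B_t$ occur. Discard the exceptional null sets for all $n$. ∎

*Proof of Theorem 1.* Almost surely all observed episodes are possible. For each of the countably many possible episodes $(i,a,j,r)$, apply Lemma 3 with $\mathcal F_t$ the history up to and including $a_t$, and with
$$B_t=\{(i_t,a_t)=(i,a)\},\quad D_t=B_t\cap\{(j_t,r_t)=(j,r)\},\quad\delta=p(j,r\mid i,a).$$
It follows that the run is almost surely fair. Lemma 2 then gives $\hat Q\le Q^*$.

(a) All pairs are recurrent, so Lemma 2 applies to every policy that is greedy for $\hat Q$. Each such policy is optimal, and $\hat Q=Q^*$.

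(b) For each pair $(i,a)$, apply Lemma 3 with $\mathcal F_t$ the history up to and including $i_t$, and with
$$B_t=\{i_t=i,\ a\text{ is }\epsilon\text{-greedy for }Q_t\text{ in }i\},\quad D_t=B_t\cap\{a_t=a\},\quad\delta=1/|A|.$$
So, almost surely, $(i,a)$ is recurrent whenever $a$ is $\epsilon$-greedy at infinitely many visits to $i$. This includes every $a$ that is greedy for $\hat Q$ in $i$, since then $Q_t(i,a)-V_t(i)\to0$.

Lemma 2 therefore applies to every policy that is greedy for $\hat Q$. Each such policy is optimal, and both $\hat Q(i,\cdot)$ and $Q^*(i,\cdot)$ have minimum $V^*(i)$. If $\hat Q(i,a)=V^*(i)$, then $(i,a)$ is recurrent and so $Q^*(i,a)=V^*(i)$. The converse follows from $V^*(i)\le\hat Q(i,a)\le Q^*(i,a)$.

(c) Since $A$ is finite, each state $i$ has a recurrent pair $(i,\pi(i))$. The equation $Q_t(i,\pi(i))=V_t(i)$ holds whenever this pair is chosen, and hence in the limit. So $\pi$ is greedy for $\hat Q$, and (3) gives the claim. ∎

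### 3.5 AN EXAMPLE

Take one state with two actions, which return to that state at costs $0$ and $1$. Then $V^*=0$ and $Q^*=(0,1)$. A greedy agent that starts from $Q_0=(0,0)$ may choose the first action forever. The second action then stays greedy, although it is not optimal. So recurrence cannot be dropped from Lemma 2, and the last sentence of Theorem 1 does not extend to case (c).

For $\gamma=1$ the Bellman equation of this MDP is $v=\min(v,1+v)$, which every number solves. An argument based on a unique fixed point is unavailable, but Theorem 1 still applies.

### 3.6 COMPARISON WITH FIXED-POINT PROOFS

The shortest published proof that we know is the one for case (a) by Szepesvári and Littman (1999). It rests on their general convergence theorem for asynchronous iterations of random operators, and on the description of $Q^*$ as the fixed point of a contraction. Neither is needed here.

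A stricter comparison is with the natural shortcut that replaces their general theorem by monotonicity. Written out in full, that route has five parts:

1. Show that the minimax Bellman operator is a contraction, and obtain its fixed point.
2. Identify the fixed point with the optimum over all policies. This takes a first-episode argument, a telescoping sum and a comparison with the fixed point.
3. Show that runs are fair.
4. Show that the learned table stays below the fixed point and satisfies (4) in the limit.
5. Use a contraction estimate to close the remaining gap.

Our proof applies the first-episode argument and the telescoping sum directly to the learned table. Parts 1 and 5, and the comparison in part 2, disappear with nothing added in their place. The three rules for selecting actions differ only in how they supply a policy that is both greedy and recurrent.

## 4 DYNAMIC PROGRAMMING AS A CONSEQUENCE

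Theorems 1–3 of (Heger, 1994a) were not used above. They now follow quickly. In (ii) and (iii), $v_0\in\mathbb R^S$ is arbitrary.

**Theorem 2** *Let $\gamma<1$.*

*(i) A stationary policy is optimal if and only if it is greedy for $Q^*$.*

*(ii) The iterates $v_{k+1}(i):=\min_a\sup_{(i,a)\to(j,r)}[r+\gamma v_k(j)]$ converge to $V^*$.*

*(iii) For stationary $\pi$, the iterates $v_{k+1}(i):=\sup_{(i,\pi(i))\to(j,r)}[r+\gamma v_k(j)]$ converge to $V^\pi$.*

*Proof.* List the countably many possible episodes so that each appears infinitely often, and apply (2) from $Q_0=0$. This sequence is fair and all pairs are recurrent. By Lemma 2, $\hat Q=Q^*$, every policy greedy for $Q^*$ is optimal, and
$$V^*(i)=\min_aQ^*(i,a).\tag{5}$$
Conversely, if a stationary $\pi$ is optimal, Lemma 1 gives $Q^*(i,\pi(i))\le V^*(i)$, so $\pi$ is greedy by (5). This proves (i).

Equation (5) says that the recursion in (ii) leaves $V^*$ unchanged. A minimum or supremum changes by at most $d$ when each argument does. Hence $\|v_{k+1}-V^*\|_\infty\le\gamma\|v_k-V^*\|_\infty$, which proves (ii).

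For (iii), apply (ii) to the MDP with action sets $\{\pi(i)\}$, whose only policy is $\pi$. ∎

## 5 RELATED WORK

The algorithm and the discounted statements are due to Heger (1994a), who refers to a report (Heger, 1994b) for the proofs. We have not seen that report and cannot exclude overlap with its arguments. The operator framework of section 3.6 was developed in (Littman & Szepesvári, 1996) and (Szepesvári & Littman, 1999). Szepesvári (1997) showed that greedy adaptive real-time dynamic programming learns optimal behavior under the minimax criterion, a result close to case (c).

The individual devices used here are old. Keeping estimates below the optimum while acting greedily comes from real-time search (Korf, 1990) and real-time dynamic programming (Barto, Bradtke & Singh, 1995). Singh, Jaakkola, Littman and Szepesvári (2000) use the conditional Borel–Cantelli lemma to show that actions are tried infinitely often.

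The closest idea comes from negative dynamic programming (Strauch, 1966): a nonnegative function that satisfies a one-step inequality like (4) bounds the cost of a policy. This is a standard way to identify the limit of an increasing value iteration. See, e.g., (Yu, 2015) for expected costs, and (Kjellqvist & Rantzer, 2024) for increasing value iteration in minimax control. Anderson, Darken and Hespanha (2025) analyze Q-learning without contraction in deterministic turn-based games that end in finite time. The contribution of the present paper is to apply the classical bound to the limit of a single learning run, so that the chain (3) gives all of Heger's conclusions with no prior dynamic programming theory.

## 6 CONCLUSIONS AND FUTURE WORK

Under each of Heger's three conditions, the learned state values are a lower bound on the worst-case cost of every policy and an upper bound on that of one policy. This proves the convergence theorem, and discounting serves only to make $V^*$ finite. The argument relies on a tabular representation and gives no rate of convergence. A natural next step is a finite-time version of (4), which would have to account for the probabilities of rare, costly outcomes.

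## References

Anderson, S., Darken, C. & Hespanha, J. (2025). Zero-sum turn games using Q-learning: finite computation with security guarantees. arXiv:2509.13585.

Barto, A. G., Bradtke, S. J. & Singh, S. P. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence 72*, pp. 81–138.

Heger, M. (1994a). Consideration of risk in reinforcement learning. *Proceedings of the Eleventh International Conference on Machine Learning*, pp. 105–111.

Heger, M. (1994b). Risk and reinforcement learning. *Technical report*, Universität Bremen. Cited as forthcoming in (Heger, 1994a).

Kjellqvist, O. & Rantzer, A. (2024). Output feedback minimax adaptive control. arXiv:2409.04115.

Korf, R. E. (1990). Real-time heuristic search. *Artificial Intelligence 42*, pp. 189–211.

Littman, M. L. & Szepesvári, C. (1996). A generalized reinforcement-learning model: convergence and applications. *Technical Report CS-96-10*, Brown University.

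Singh, S., Jaakkola, T., Littman, M. L. & Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, pp. 287–308.

Strauch, R. E. (1966). Negative dynamic programming. *Annals of Mathematical Statistics 37*, pp. 871–890.

Szepesvári, C. (1997). Learning and exploitation do not conflict under minimax optimality. *European Conference on Machine Learning*, LNCS 1224, pp. 242–249.

Szepesvári, C. & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation 11*, pp. 2017–2060.

Yu, H. (2015). On convergence of value iteration for a class of total cost Markov decision processes. *SIAM Journal on Control and Optimization 53*. arXiv:1411.1459.
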